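\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{graphicx}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\eps}{\epsilon}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Deterministic Distributed $(2+\eps)$-Approximation for Weighted Vertex Cover That Is Optimal as a Function of $\Delta$ and $\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the deterministic round complexity of $(2+\eps)$-approximate Minimum Weight Vertex Cover as a function of a known degree bound $\Delta$ and of $\eps\in[0,1/2]$. For $0<\eps<1/\Delta$ we give an algorithm that takes
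\[
O\left(\min\left\{\Delta,\ \frac{\log\eps^{-1}}{\log(2\log\eps^{-1}/\log\Delta)}\right\}\right)
\]
rounds. In this range, the best previous bound in terms of $\Delta$ and $\eps$ was $O(\log\eps^{-1})$~\cite{BEKS19}. For $\eps=0$ we obtain a $2$-approximation in $O(\Delta)$ rounds for arbitrarily large integer weights, removing the dependence on the weights from the bound of~\cite{AS10}. The algorithms need no identifiers. They run in the CONGEST model if the vertices know an upper bound, polynomial in the network size $n$, on $n$ and on the weights. We also prove a matching lower bound for every $\Delta$ and $\eps$. It holds for deterministic algorithms with identifiers and unbounded messages, provided that $n$ is large enough in terms of $\Delta$ and $\eps$.
\end{abstract}

\section{Introduction}
An instance of Minimum Weight Vertex Cover (MWVC) is a graph $G=(V,E)$ on $n$ vertices with weights $w:V\to\{1,\dots,W\}$. The task is to choose a set of vertices that touches every edge and has the least possible total weight. We write $\OPT$ for this weight.

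We study deterministic distributed algorithms in which $G$ is also the communication network. In each synchronous round a vertex may send one message over each incident edge, and local computation is free. Messages are unbounded in the LOCAL model and have $O(\log n)$ bits in the CONGEST model. A vertex knows its own weight, the accuracy $\eps$, and an upper bound $\Delta\ge2$ on the degrees. Unless we say otherwise the network is \emph{anonymous}: a vertex tells its edges apart by port numbers, but has no identifier.

Two lines of work are closest to ours. The first bounds the running time in terms of $\Delta$ and $\eps$ alone. Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17} matched the $\Omega(\log\Delta/\log\log\Delta)$ lower bound of Kuhn, Moscibroda and Wattenhofer~\cite{KMW16} for constant $\eps$. Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS18} then gave a $(2+\eps)$-approximation in
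\[
O\left(\frac{\log\Delta}{\log\log\Delta}+\frac{\log\eps^{-1}\log\Delta}{\log^2\log\Delta}\right)
\]
rounds, and later improved this to $O(\log_\alpha\Delta+\alpha\log\eps^{-1})$ for any $\alpha\ge2$~\cite{BEKS19}. These bounds are at least logarithmic in $\eps^{-1}$. The second line insists on the ratio $2$. Here \AA strand and Suomela~\cite{AS10} achieved $O(\Delta+\log^*W)$ rounds, a bound that grows with the weights.

We show that the dependence on $\eps^{-1}$ can be made sublogarithmic, that the dependence on $W$ can be removed, and that the resulting bound cannot be improved. Define\footnote{We write $\log$ for the binary logarithm and $\ln$ for the natural one.}
\[
\tau(\Delta,\eps)=
\begin{cases}
\dfrac{\log\Delta}{\log(2\log\Delta/\log\eps^{-1})} & \text{if } 1/\Delta\le\eps\le1/2,\\[3ex]
\min\left\{\Delta,\ \dfrac{\log\eps^{-1}}{\log(2\log\eps^{-1}/\log\Delta)}\right\} & \text{if } 0<\eps<1/\Delta,\\[3ex]
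\Delta & \text{if } \eps=0.
\end{cases}
\]
Our main result is that, among deterministic algorithms whose running time is bounded independently of $n$, the round complexity of $(2+\eps)$-approximate MWVC is
\[
\Theta(\tau(\Delta,\eps)),
\]
with absolute constants (Corollary~\ref{cor:main} and Theorem~\ref{thm:lower}). For $\eps\ge1/\Delta$ the upper bound follows from~\cite{BEKS19} by a suitable choice of $\alpha$, and we supply only the lower bound. For $\eps<1/\Delta$ we supply both. The results have the following consequences.
\begin{enumerate}
\item If $\eps=\Delta^{-\omega(1)}$, then $o(\log\eps^{-1})$ rounds suffice. If $\log\Delta\le(\log\eps^{-1})^{0.99}$, then the bound is $O(\log\eps^{-1}/\log\log\eps^{-1})$.
\item A $2$-approximation can be computed in $O(\Delta)$ rounds without knowledge of $n$ or $W$, using messages of $O(\log W)+f(\Delta)$ bits for some function $f$. To our knowledge, a deterministic constant-time $2$-approximation for unbounded weights was previously known only for $\Delta\le3$~\cite{AFPRSU09}.
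\item Suppose that $\Delta<n$ and that the vertices know a bound $n^{O(1)}$ on $nW$. Then the deterministic complexity of $2$-approximation in anonymous CONGEST networks is
\[
\Theta\left(\min\left\{\Delta,\ \frac{\log n}{\log(2\log n/\log\Delta)}\right\}\right).
\]
This improves the $O(\log n)$ bound of~\cite{BEKS19} whenever $\Delta=n^{o(1)}$. For $\Delta=n^{\Omega(1)}$ it shows that their bound is optimal in anonymous networks.
\end{enumerate}
With identifiers, a mild dependence on $n$ can circumvent the lower bound. Indeed, for polynomially bounded identifiers and weights, one of our subroutines (Lemma~\ref{lem:colored}) gives a deterministic $2$-approximation in $O(\log\Delta+\log^*n)$ CONGEST rounds.

Our algorithms start from the primal-dual step of Khuller, Vishkin and Young~\cite{KVY94}. Each vertex divides its remaining weight evenly among its edges, and each edge takes the smaller of its two offers. \AA strand and Suomela~\cite{AS10} observed that a vertex which this step fails to saturate has a neighbor with a different offer, so that the offers can serve as colors. We make this observation quantitative. A vertex that keeps a $\rho$-fraction of its remaining weight is \emph{well separated} from a $\rho/2$-fraction of its remaining neighbors. Such edges are set aside. Since the degree cannot shrink by a constant factor more than $O(\log\Delta)$ times, $\rho$ must be small in most iterations of a longer run.

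We do not try to complete the dual solution to a maximal one on the edges that were set aside. Instead, we use the separation to find an independent set whose weight pays for all the remaining slack, and we leave that set out of the cover. For the ratio $2$, the key point is that a vertex with very little slack may have a very long color, but it also has very little to pay for. The lower bound comes from a single graph operation that delays symmetry breaking by one round, at an adjustable cost in degree and in approximation ratio.

\paragraph{Related Work}
The sequential primal-dual $2$-approximation is due to Bar-Yehuda and Even~\cite{BE81}. Hochbaum~\cite{Hoc83} improved covers by removing an independent set, and Faour, Fuchs and Kuhn~\cite{FFK21} used this idea in the CONGEST model. Amiri, Siebertz and Wawrzyniak~\cite{ASW26} recently used local savings to offset an approximation error, and obtained the exact ratio $2$ in constant time on unweighted graphs that exclude a fixed minor. Our Lemma~\ref{lem:is} is a faster and much lossier variant of the local rounding of Faour, Ghaffari, Grunau, Kuhn and Rozho\v{n}~\cite{FGGKR23}.

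With randomization, Koufogiannakis and Young~\cite{KY11} obtain the ratio $2$ in $O(\log n)$ rounds. Davies-Peck~\cite{DP26} obtains the ratio $2+\eps$, for constant $\eps$, in $O(\log n/\log^2\log n)$ randomized LOCAL rounds. Our lower bound does not apply to randomized algorithms.

G\"o\"os, Hirvonen and Suomela~\cite{GHS14} proved that a maximal fractional matching requires $\Omega(\Delta)$ rounds if the running time is independent of $n$. This rules out one way of computing a $2$-approximation quickly, but it is not a lower bound for the approximation problem. We take from their work the use of edge-colored graphs in which every vertex has an indistinguishable neighbor. Our treatment of identifiers follows~\cite{GHS13,GHS14,NS95}. Table~\ref{tbl} compares the deterministic bounds.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|llll|}
\hline
approximation & rounds & restriction & reference\\
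\hline
$2+\eps$ & $O(\log\eps^{-1}\log n)$ & & \cite{KVY94}\\
$2+\eps$ & $O(\eps^{-1}\log\Delta/\log\log\Delta)$ & & \cite{BCS17}\\
$2+\eps$ & $O\big(\frac{\log\Delta}{\log\log\Delta}+\frac{\log\eps^{-1}\log\Delta}{\log^2\log\Delta}\big)$ & & \cite{BEKS18}\\
$2+\eps$ & $O(\log_\alpha\Delta+\alpha\log\eps^{-1})$ & $\alpha\ge2$ & \cite{BEKS19}\\
$2+\eps$ & $O(\tau(\Delta,\eps))$ & new for $\eps<1/\Delta$ & Corollary~\ref{cor:main}\\
\hline
$2$ & $O(1)$ & $\Delta\le3$ & \cite{AFPRSU09}\\
$2$ & $O(\Delta+\log^*W)$ & & \cite{AS10}\\
$2$ & $O(\log n)$ & known bound $n^{O(1)}$ on $nW$ & \cite{BEKS19}\\
$2$ & $O(\Delta)$ & & Theorem~\ref{thm:exact}\\
$2$ & $O(\tau(\Delta,1/n))$ & known bound $n^{O(1)}$ on $nW$ & Corollary~\ref{cor:main}\\
\hline
$O(1)$ & $\Omega(\log\Delta/\log\log\Delta)$ & $n$ large & \cite{KMW16}\\
$2+\eps$ & $\Omega(\tau(\Delta,\eps))$ & $n$ large & Theorem~\ref{thm:lower}\\
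$2$ & $\Omega(\tau(\Delta,1/n))$ & anonymous & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}}
\caption{Round bounds for deterministic approximation of MWVC. The message sizes of our algorithms are given in the theorems.}
\label{tbl}
\end{table}

\section{The MWVC primal-dual template}
A \emph{packing} is a function $y:E\to\mathbb{R}_{\ge0}$ for which every \emph{residual} $r(v)=w(v)-\sum_{e\ni v}y(e)$ is nonnegative. A vertex is \emph{$\eta$-tight} if $r(v)\le\eta w(v)$. We extend $w$, $r$ and $y$ to sets by summation. Weak duality gives $y(E)\le\OPT$.

In the usual template, only tight vertices join the cover. The following variant admits other vertices too, as long as the vertices left out pay for them. The algorithm does not have to know the packing.

\begin{lemma}\label{lem:template}
Let $\eps\in[0,1]$, let $y$ be a packing, and let $S$ be a set of $(\eps/3)$-tight vertices. If $I\subseteq V\setminus S$ is independent and $w(I)\ge r(V\setminus S)$, then $V\setminus I$ is a vertex cover of weight at most $(2+\eps)\OPT$.
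\end{lemma}
\begin{proof}
The set $C=V\setminus I$ is a cover and contains $S$. Since $w(V)=2y(E)+r(V)$,
\[
w(C)=2y(E)+r(V)-w(I)\le2\OPT+r(S)\le2\OPT+\tfrac{\eps}{3}\,w(C).
\]
Finally, $2/(1-\eps/3)\le2+\eps$ for $\eps\le1$.
\end{proof}

We use the following result as a black box.

\begin{theorem}[{\cite[Theorem 4.8 of the arXiv version, for rank $2$]{BEKS19}}]\label{thm:beks}
For every $\alpha\ge2$ and $\eta\in(0,1/3]$, a deterministic algorithm computes in $O(\log_\alpha\Delta+\alpha\log\eta^{-1})$ rounds a packing whose $\eta$-tight vertices form a vertex cover.
\end{theorem}

That algorithm uses no identifiers. Neighbors exchange their weights and degrees, and then only control bits and increments of a counter bounded by $O(\log\eta^{-1})$. Its messages therefore have $O(\log(W\Delta/\eta))$ bits.

\section{A fast distributed algorithm}\label{sec:fast}
This section gives the algorithm with sublogarithmic dependence on $\eps^{-1}$. Its first stage, listed as Algorithm~\ref{alg}, is used again in Section~\ref{sec:exact}.

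\paragraph{Overview of Algorithm~\ref{alg}}
The parameters are a number of iterations $k$ and a threshold $\theta<1$ whose reciprocal is an integer. The algorithm begins by making $\theta$-tight every vertex that has a much heavier neighbor. Afterwards, adjacent vertices that are not tight have comparable weights, which keeps the running time independent of $W$.

All edges are initially \emph{active}. In each iteration a vertex offers equal integer shares of its residual to its active edges, and each edge takes the smaller offer. A vertex then \emph{retires} every edge on which the other offer was noticeably smaller than its own. Here ``noticeably'' is measured against the residual that is left \emph{after} the iteration.

The second stage turns the offers into a proper coloring of the vertices that are not tight. It uses this coloring to find the independent set required by Lemma~\ref{lem:template}.

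\begin{algorithm}[htbp]
\caption{Separating the vertices, with parameters $\theta$ and $k$. Code for vertex $v$.}\label{alg}
Set $y(e)=0$ on all incident edges and mark them active\;
If some neighbor $u$ has $w(u)\ge\Delta w(v)/\theta$, pick one such $u$ and set $y(uv)=w(v)-\floor{\theta w(v)}$\label{line:push}\;
\For{$i=1,\dots,k$}{
Let $r_i(v)$ be the residual of $v$ and $d_i(v)$ the number of its active edges\;
$x_i(v)=\floor{r_i(v)/d_i(v)}$, or $x_i(v)=0$ if $d_i(v)=0$\;
On every active edge $uv$, exchange offers and jointly raise $y(uv)$ by $\min\{x_i(u),x_i(v)\}$\;
Let $r_{i+1}(v)$ be the new residual of $v$\;
Retire every active edge $uv$ with $x_i(v)-x_i(u)\ge r_{i+1}(v)/(4\Delta)$, and notify $u$\;
An edge retired by either endpoint is no longer active\;
}
\end{algorithm}

Together, the two stages give the following.

\begin{theorem}\label{thm:fast}
For $\Delta\ge2$ and $0<\eps<1/\Delta$, a deterministic anonymous algorithm computes a $(2+\eps)$-approximation of MWVC in
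\[
O\left(\frac{\log\eps^{-1}}{\log(2\log\eps^{-1}/\log\Delta)}\right)
\]
rounds, with messages of $O(\log(W\Delta/\eps))$ bits. The vertices need to know $\Delta$ and $\eps$, but not $n$ or $W$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:fast}}
\paragraph{Notation.} We write $r_{k+1}(v)$ and $d_{k+1}(v)$ for the values at the end of Algorithm~\ref{alg}. For a vertex whose current residual $r(v)$ is a positive integer, let
\[
a(v)=\floor{\log r(v)},\qquad \sigma_i(v)=\floor{\frac{4\Delta\,x_i(v)}{2^{a(v)}}},\qquad \sigma(v)=(\sigma_1(v),\dots,\sigma_k(v)).
\]
Thus $\sigma(v)$ records the offers of $v$ at a precision determined by its residual.

\begin{claim}\label{claim:inv}
Algorithm~\ref{alg} maintains an integral packing. At its end, and after any further integral increases of the packing, the following hold.
\begin{enumerate}
\item[(i)] If $v$ is not $\theta$-tight, then $w(u)<\Delta w(v)/\theta$ for every neighbor $u$ of $v$.
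\item[(ii)] If $uv$ is retired, $r(u),r(v)>0$ and $a(u)=a(v)$, then $\sigma(u)\ne\sigma(v)$.
\end{enumerate}
\end{claim}
\begin{proof}
In Line~\ref{line:push}, an edge is picked by at most one endpoint. Each vertex that picks $u$ puts at most $\theta w(u)/\Delta$ on the edge. The total that $u$ receives is an integer, so it is at most $\floor{\theta w(u)}$. Hence the packing is feasible even if $u$ picks an edge too. Iteration $i$ adds at most $d_i(v)x_i(v)\le r_i(v)$ at $v$, so it preserves feasibility.

A vertex that picks an edge becomes $\theta$-tight, which gives (i). For (ii), suppose that $v$ retired $uv$ in iteration $i$. Residuals never increase, so $x_i(v)-x_i(u)\ge r(v)/(4\Delta)\ge2^{a(v)}/(4\Delta)$. Therefore $\sigma_i(v)\ge\sigma_i(u)+1$.
\end{proof}

The next lemma says that a vertex can keep much of its residual only by losing many of its active edges.

\begin{lemma}\label{lem:winwin}
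If $d_i(v)\ge1$ and $r_{i+1}(v)\ge4\Delta$, then
\[
d_{i+1}(v)\le d_i(v)\left(1-\frac{r_{i+1}(v)}{2r_i(v)}\right).
\]
\end{lemma}
\begin{proof}
Summing over the edges $uv$ that are active in iteration $i$, we have
\[
r_{i+1}(v)=\big(r_i(v)\bmod d_i(v)\big)+\sum_{uv}\max\{0,\,x_i(v)-x_i(u)\}.
\]
The first term is less than $\Delta\le r_{i+1}(v)/4$. The edges that $v$ does not retire contribute at most $\Delta\cdot r_{i+1}(v)/(4\Delta)=r_{i+1}(v)/4$. So the edges that $v$ retires contribute at least $r_{i+1}(v)/2$. Each of them contributes at most $x_i(v)\le r_i(v)/d_i(v)$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:iterations}
If $d_{k+1}(v)\ge1$ and $r_{k+1}(v)\ge4\Delta$, then
\[
k<\Delta\qquad\text{and}\qquad r_{k+1}(v)\le\left(\frac{2\ln\Delta}{k}\right)^{k}w(v).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:winwin} applies to $v$ in all $k$ iterations. In particular, the number of active edges of $v$ drops in each of them, so $k<\Delta$. Let $\rho_i=r_{i+1}(v)/r_i(v)$. Then
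\[
1\le d_{k+1}(v)\le\Delta\prod_i(1-\rho_i/2)\le\Delta\exp\Big(-\sum_i\rho_i/2\Big),
\]
so $\sum_i\rho_i\le2\ln\Delta$. The inequality of arithmetic and geometric means gives $\prod_i\rho_i\le(2\ln\Delta/k)^k$.
\end{proof}

\begin{lemma}\label{lem:color}
Let $R=8\Delta/\theta$. At the end of Algorithm~\ref{alg}, give each vertex $v$ that is not $\theta$-tight the color $(a(v)\bmod R,\ \sigma(v))$. These colors lie in $\{0,\dots,R-1\}^{k+1}$, and two such vertices that are joined by a retired edge have different colors.
\end{lemma}
\begin{proof}
Since $2^{a(v)}>r(v)/2>\theta w(v)/2$ and $x_i(v)\le w(v)$, we have $\sigma_i(v)<R$. Let $uv$ be a retired edge between vertices that are not $\theta$-tight. Claim~\ref{claim:inv}(i) gives $r(u)\le w(u)<\Delta r(v)/\theta^2$, and symmetrically. Hence $|a(u)-a(v)|<\log(\Delta/\theta^2)+1<R$. If the first entries of the two colors agree, then $a(u)=a(v)$, and Claim~\ref{claim:inv}(ii) applies.
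\end{proof}

The next two lemmas form the second stage. They concern an arbitrary graph $H$ of maximum degree at most $\Delta$ with weights $w$ in $\{1,\dots,W\}$. The first one finds an independent set by the method of conditional expectations, with a utility-minus-cost potential as in~\cite{FGGKR23}.

\begin{lemma}\label{lem:is}
There is a number $P=\Delta^{O(1)}$, depending only on $\Delta$, with the following property. Given a proper $O(\Delta^2)$-coloring of $H$, an independent set of weight at least $w(V(H))/P$ can be found in $O(\log\Delta)$ rounds with messages of $O(\log(W\Delta))$ bits.
\end{lemma}
\begin{proof}
By the Gilbert--Varshamov bound, we can fix binary codewords for the colors, of a common length $\ell=O(\log\Delta)$ and with pairwise Hamming distance at least $\log(2\Delta)$. If $v$ has the codeword $b_1\cdots b_\ell$, let $F_v=\{2j-b_j:1\le j\le\ell\}\subseteq\{1,\dots,2\ell\}$. For an edge $uv$ let $F_{uv}=F_u\cup F_v$. Then $|F_v|=\ell$ and $|F_{uv}|\ge\ell+\log(2\Delta)$.

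For a vertex or an edge $o$, let $p_i(o)=2^{-|\{j\in F_o:\,j>i\}|}$. For $A\subseteq V(H)$ define
\[
\Phi_i(A)=\sum_{v\in A}w(v)p_i(v)-\sum_{uv\in E(H[A])}(w(u)+w(v))\,p_i(uv).
\]
Let $A_0=V(H)$. Each vertex lies on at most $\Delta$ edges, so $\Phi_0(A_0)\ge2^{-\ell-1}w(V(H))$. We compute sets $A_0\supseteq A_1\supseteq\dots\supseteq A_{2\ell}$ with $\Phi_i(A_i)\ge\Phi_{i-1}(A_{i-1})$.

In step $i$, let $Z=\{v\in A_{i-1}:i\in F_v\}$. Given $\xi\in[0,1]^Z$, put $\xi(v)=1$ for $v\in A_{i-1}\setminus Z$. For an edge $uv$, let $\xi(uv)$ be the average of $\xi$ over its endpoints in $Z$, or $1$ if it has none. The function
\[
\Psi(\xi)=\sum_{v\in A_{i-1}}w(v)p_i(v)\xi(v)-\sum_{uv\in E(H[A_{i-1}])}(w(u)+w(v))\,p_i(uv)\xi(uv)
\]
is affine, and $\Psi(\frac12,\dots,\frac12)=\Phi_{i-1}(A_{i-1})$. A vertex of $Z$ can compute its own coefficient in $\Psi$ from the weights and colors of its neighbors in $A_{i-1}$. It sets $\xi(v)=1$ if this coefficient is nonnegative, and $\xi(v)=0$ otherwise. Let $A_i=\{v\in A_{i-1}:\xi(v)=1\}$. For this $0/1$ vector we have $\xi(uv)\ge\xi(u)\xi(v)$, and hence
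\[
\Phi_i(A_i)\ge\Psi(\xi)\ge\Psi(\tfrac12,\dots,\tfrac12)=\Phi_{i-1}(A_{i-1}).
\]
After weights and colors have been exchanged, each step takes one round with one-bit messages.

For $A=A_{2\ell}$ we have $\Phi_{2\ell}(A)=\sum_{v\in A}w(v)(1-\deg_{H[A]}(v))$. This is at most the weight of the isolated vertices of $H[A]$. We output these vertices and take $P=2^{\ell+1}$.
\end{proof}

\begin{lemma}\label{lem:colored}
Suppose that $H$ is properly colored from a known palette of size $\chi$, and that each vertex knows the colors of its neighbors. In $O(\log\Delta+\log^*\chi)$ rounds one can find an independent set $I$ such that some packing of $H$ has total residual at most $w(I)$. The messages have $O(\log(W\Delta)+\log\log\chi)$ bits.
\end{lemma}
\begin{proof}
Linial's algorithm~\cite{Lin92} reduces the number of colors to $O(\Delta^2)$ in $O(\log^*\chi)$ rounds. Its first step needs only the colors of the neighbors and leaves $O(\Delta^2\log\chi)$ colors, so its messages have the stated size.

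Let $\eta=1/((1+\Delta^2)P)$ and apply Theorem~\ref{thm:beks} with $\alpha=2$. This takes $O(\log\Delta)$ rounds and yields a packing $y$ with residuals $r$. The set $U$ of vertices that are not $\eta$-tight is independent. Call a tight vertex $v$ \emph{supported} if it has a neighbor $u\in U$ with $r(u)\ge\Delta\eta w(v)$. The vertex $u$ can test this inequality and report the outcome in one bit. Let $X$ be the set of tight vertices that are not supported, and let $U_0$ be the set of vertices of $U$ with no neighbor in $X$. Lemma~\ref{lem:is}, applied to $H[X]$, gives an independent set $J\subseteq X$ with $w(J)\ge w(X)/P$. We output the independent set $I=J\cup U_0$.

For the analysis, let every supported vertex $v$ raise $y(uv)$ by $r(v)$ for one supporting neighbor $u$. Since $r(v)\le\eta w(v)\le r(u)/\Delta$, the result is a packing. In it, supported vertices have residual $0$. The residuals sum to at most $w(U_0)$ on $U_0$, and to at most $\eta w(X)$ on $X$. Every $u\in U\setminus U_0$ has a neighbor $v\in X$, and then $r(u)<\Delta\eta w(v)$. So the residuals sum to at most $\Delta^2\eta w(X)$ on $U\setminus U_0$. The total is at most
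\[
w(U_0)+(1+\Delta^2)\eta\,w(X)=w(U_0)+w(X)/P\le w(I).\qedhere
\]
\end{proof}

By Lemma~\ref{lem:template} with $S=\emptyset$ and $\eps=0$, the complement of $I$ is a $2$-approximation in $H$. Using identifiers as colors gives the $O(\log\Delta+\log^*n)$ bound mentioned in the introduction. In the main theorem, the colors come from Algorithm~\ref{alg} instead.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $z=\log\eps^{-1}$ and $s=z/\log\Delta>1$. Set
\[
\theta=\frac{1}{\ceil{3/\eps}},\qquad k=\ceil{\frac{8z}{\log(2s)}}.
\]
Multiply all weights by $4\Delta/\theta$, which does not affect approximation ratios, and run Algorithm~\ref{alg}. Let $S$ be the set of $\theta$-tight vertices for the resulting packing $y$.

From $\log(2s)\le2\sqrt{2s}$ we get $k/(2\ln\Delta)\ge4s/\log(2s)\ge\sqrt{2s}$. Therefore
\[
\left(\frac{2\ln\Delta}{k}\right)^k\le(2s)^{-k/2}\le\eps^4\le\theta.
\]
A vertex $v\notin S$ has $r(v)>\theta w(v)\ge4\Delta$, so by Lemma~\ref{lem:iterations} all its edges are retired. Lemma~\ref{lem:color} thus gives a proper coloring of $H=G-S$ with $\chi=R^{k+1}$ colors. Neighbors exchange these colors in $k+1$ rounds, one entry at a time.

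Apply Lemma~\ref{lem:colored} to $H$, with the residuals $r$ as weights. We obtain an independent set $I$, and there is a packing $y'$ of this weighted graph whose total residual is at most $r(I)\le w(I)$. Then $y+y'$ is a packing of $G$ that satisfies the hypotheses of Lemma~\ref{lem:template} with $S$ and $I$. Hence $V\setminus I$ is a $(2+\eps)$-approximation.

The running time is $O(k+\log\Delta+\log^*\chi)$. We saw that $k\ge2\ln\Delta$. Also $s\le z$, so $k\ge8z/\log(2z)\ge\sqrt z$, and $\log\chi=O(kz)=O(k^3)$. The running time is therefore $O(k)$. Scaled weights, offers and color entries all have $O(\log(W\Delta/\eps))$ bits, and so do the messages of Lemma~\ref{lem:colored}.
\end{proof}

\section{An algorithm whose running time depends only on $\Delta$}\label{sec:exact}
After $\Delta$ iterations of Algorithm~\ref{alg}, every vertex with a non-negligible residual is separated from all its neighbors. However, the separation may be as fine as the residual is small, so the number of colors is not bounded in terms of $\Delta$. Reducing these colors in the usual way would add an iterated logarithm of $W$ or $\eps^{-1}$ to the running time. We now avoid this term.

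\begin{theorem}\label{thm:exact}
For $\Delta\ge2$ and $\eps\in[0,1/2]$, a deterministic anonymous algorithm computes a $(2+\eps)$-approximation of MWVC in $O(\Delta)$ rounds. The vertices need to know $\Delta$ and $\eps$, but not $n$ or $W$. The messages have $O(\log(W\Delta/\eps))$ bits if $\eps>0$, and $O(\log W)+f(\Delta)$ bits, for some function $f$, if $\eps=0$.
\end{theorem}

Throughout this section, Algorithm~\ref{alg} is run with
\[
k=\Delta,\qquad\theta=2^{-m_0},\qquad\text{where } m_0=2^{2^{1024\Delta^2}}.
\]
The vertices that are not $\theta$-tight have boundedly many colors, and standard tools suffice for them. The next lemma handles the tight vertices. Each of them chooses a power of two between its residual and its weight. A smaller residual means a longer color, but also more powers to choose from.

\begin{lemma}\label{lem:priority}
Consider an integral packing obtained by increasing the output of Algorithm~\ref{alg}. Let $H$ be an induced subgraph in which every edge is retired and every vertex satisfies $0<r(v)\le\theta w(v)$. An independent set $I$ of $H$ with $w(I)\ge r(V(H))$ can be found in $O(\Delta)$ rounds, with messages of $O(\log(\Delta\max_v w(v)))$ bits.
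\end{lemma}
\begin{proof}
Define $a(v)$ and $\sigma(v)$ from the current residuals. Let $b(v)=\floor{\log w(v)}$ and $m(v)=b(v)-a(v)+1$, so that $m(v)>m_0$. Let $g=\ceil{\log(2\Delta)}$. We will give each vertex an integer \emph{priority} $\pi(v)$ such that
\begin{equation}\label{eq:priority}
a(v)+2\le\pi(v)\le b(v),\qquad g\text{ divides }\pi(v),\qquad\pi(u)\ne\pi(v)\text{ for all }uv\in E(H).
\end{equation}

\emph{Priorities suffice.} Let $I$ be the set of vertices whose priority exceeds that of all their neighbors in $H$. It is independent. Let every other vertex point to a neighbor of larger priority. Following the pointers leads to a vertex of $I$. At most $\Delta^j$ vertices reach a given $u\in I$ in exactly $j\ge0$ steps, and each such vertex $v$ satisfies
\[
r(v)\le\tfrac12\,2^{\pi(v)}\le\tfrac12(2\Delta)^{-j}\,2^{\pi(u)}\le\tfrac12(2\Delta)^{-j}w(u).
\]
The vertices that reach $u$ thus have total residual at most $\frac12\sum_{j\ge0}2^{-j}w(u)=w(u)$, as required.

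\emph{Initial labels.} Call an edge $uv$ of $H$ \emph{critical} if the intervals $[a(u),b(u)]$ and $[a(v),b(v)]$ intersect. On the other edges, the last condition of~\eqref{eq:priority} follows from the first. Label $v$ by the tuple
\[
\big(m(v),\ a(v)\bmod m(v),\ \sigma_1(v),\dots,\sigma_\Delta(v)\big).
\]
The endpoints of a critical edge have different labels. Indeed, if $m(u)=m(v)$, then $|a(u)-a(v)|<m(v)$. If the second entries also agree, then $a(u)=a(v)$, and Claim~\ref{claim:inv}(ii) applies.

We view a tuple as a bit string. An entry $x$ is encoded by writing a $1$ before each of its $\ceil{\log(x+1)}$ binary digits and appending a $0$, and the encodings of the entries are concatenated. Among tuples with the same number of entries, no string is a proper prefix of another. Write $m=m(v)$. All entries of the label of $v$ are less than $4\Delta2^m\le2^{2m}$, so its length is at most $(\Delta+2)(4m+1)\le m^2$.

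\emph{Shortening the labels.} We use the color reduction step of~\cite{CV86,GPS88}, on strings of unequal lengths. For each critical edge $uv$, the vertex $v$ finds the first position $j\ge1$ at which the two strings differ. This position lies within both strings. It records $2j+\beta$, where $\beta$ is its own $j$th bit. Its new label is the list of recorded numbers, padded with zeros to $\Delta$ entries. The number that $v$ records for $uv$ cannot occur in the list of $u$, because the $j$th bit of $u$ is not $\beta$. So the new labels again differ across critical edges.

If the old label of $v$ has length at most $\ell$, the new one has length at most $\Delta(2\log\ell+7)$, whatever the lengths at its neighbors. Let $\mu=\log\log m\ge1024\Delta^2$. After one, two and three steps, the length of the label of $v$ is at most
\[
\Delta(4\log m+7)\le\log^2m,\qquad\Delta(4\mu+7)\le\mu^2,\qquad\Delta(4\log\mu+7)\le\Delta\sqrt\mu\le\mu-2,
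\]
respectively. Let $\lambda(v)$ be the integer whose binary expansion is a $1$ followed by the label after three steps. Then $\lambda$ differs across critical edges, and $\lambda(v)<2^{\mu-1}=\frac12\log m$.

\emph{Choosing the priorities.} The interval $[a(v)+2,b(v)]$ contains $m-2$ integers, and $g2^{\lambda(v)+1}\le2g\sqrt m\le m-2$. So $v$ can choose in this interval an integer
\[
\pi(v)\equiv g2^{\lambda(v)}\pmod{g2^{\lambda(v)+1}}.
\]
The largest power of two that divides $\pi(v)/g$ is $2^{\lambda(v)}$. Hence priorities differ across critical edges, and~\eqref{eq:priority} holds.

The vertices exchange $a$, $b$, three labels and $\pi$. Sending one entry per round gives the stated time and message size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Multiply all weights by $M$, where $M=4\Delta\ceil{3/\eps}$ if $\eps>0$, and $M=4\Delta(\Delta!)^\Delta/\theta$ if $\eps=0$. Run Algorithm~\ref{alg} and let $S=\{v:r(v)<4\Delta\}$.

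The vertices of $S$ are $(\eps/3)$-tight. For $\eps>0$ this holds because all weights are at least $M$. For $\eps=0$ no rounding ever occurs: by induction on $i$, every $r_i(v)$ is a multiple of $4\Delta(\Delta!)^{\Delta-i+1}$. The final residuals are therefore multiples of $4\Delta$, and they vanish on $S$.

By Lemma~\ref{lem:iterations}, all edges of $G-S$ are retired. Call a vertex of $G-S$ \emph{loose} if it is not $\theta$-tight at this point, and let $G'$ consist of the edges of $G-S$ with at least one loose endpoint. Color the loose vertices as in Lemma~\ref{lem:color}, and give all other vertices one additional color. This is a proper coloring of $G'$ with $\chi=R^{\Delta+1}+1$ colors, and $\log^*\chi=O(\log^*\Delta)$.

We raise the packing on $G'$ by the forest method of~\cite{PR01,AS10}. Direct each edge toward its endpoint of larger color. For $j=1,\dots,\Delta$, the edges that leave their tail through port $j$ form a rooted forest. These forests are edge-disjoint, so they can be $3$-colored simultaneously in $O(\log^*\chi)$ rounds~\cite{CV86,GPS88}. Then go through the $3\Delta$ pairs of a forest and a color. Every non-root vertex of that color offers its whole residual to its parent. The parent has a different color, and accepts in port order as much as its own residual allows. After these $O(\Delta)$ rounds, every edge of $G'$ has an endpoint with residual $0$.

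Consider the subgraph induced by the vertices of $G-S$ whose residual is still positive. Let $I_0$ be the set of its isolated vertices, and let $H$ be the rest. No vertex of $H$ is loose, so Lemma~\ref{lem:priority} applies to $H$ and yields an independent set $I_1$. The set $I=I_0\cup I_1$ is independent, and
\[
w(I)\ge r(I_0)+r(V(H))=r(V\setminus S).
\]
By Lemma~\ref{lem:template}, $V\setminus I$ is a $(2+\eps)$-approximation. The total time is $O(\Delta)$.

It remains to bound the messages used for coloring the forests. Each entry of a color from Lemma~\ref{lem:color} is at most $4\Delta MW$, and we send one entry per round. We read a color as an integer by interleaving the bits of its entries and adding $1$, reserving $0$ for the additional color. The range of these integers still has iterated logarithm $O(\log^*\Delta)$, and those that occur have $O(\Delta\log(\Delta MW))$ bits. The first Cole--Vishkin step replaces each of them by one bit and its position, counted from the least significant end. Thus all messages of the algorithm have $O(\log(\Delta MW))$ bits.
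\end{proof}

\begin{corollary}\label{cor:main}
For known $\Delta\ge2$ and $\eps\in[0,1/2]$, a deterministic anonymous algorithm computes a $(2+\eps)$-approximation of MWVC in $O(\tau(\Delta,\eps))$ rounds. Suppose also that $\Delta<n$ and that the vertices know a number $N$ with $nW\le N\le n^{O(1)}$. Then the same bound holds in the CONGEST model, and a $2$-approximation takes $O(\tau(\Delta,1/n))$ CONGEST rounds.
\end{corollary}
\begin{proof}
For $\eps<1/\Delta$, use the better of Theorems~\ref{thm:fast} and~\ref{thm:exact} (only the latter if $\eps=0$). For $\eps\ge1/\Delta$, let $s=\log\Delta/\log\eps^{-1}$ and apply Theorem~\ref{thm:beks} with $\alpha=2\sqrt s$ and $\eta=\eps/3$. By Lemma~\ref{lem:template}, the tight vertices are a $(2+\eps)$-approximation. The time is $O(\log\Delta/\log(2s)+\log\Delta/\sqrt s)=O(\tau(\Delta,\eps))$.

Now let $N$ be known. For $\eps\ge1/(2N)$ the messages have $O(\log n)$ bits. For smaller $\eps$, run the algorithm with $1/(2N)$ in place of $\eps$. The cover then has integer weight at most $2\OPT+1/2$, so it is a $2$-approximation. The time is $O(\tau(\Delta,1/(2N)))$. This is $O(\tau(\Delta,1/n))$ because $\log N=\Theta(\log n)$. It is also $O(\tau(\Delta,\eps))$, because $s/\log(2s)$ is nondecreasing on $s\ge1$ up to a constant factor.
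\end{proof}

\section{A matching lower bound}\label{sec:lower}
We show that the bounds of Corollary~\ref{cor:main} are tight already on unweighted bipartite graphs. The bipartition is not given to the algorithm.

\begin{theorem}\label{thm:lower}
Let $c_0=2^{-16}$ and $\Delta\ge2$. Consider deterministic algorithms with unbounded messages, on unweighted bipartite $n$-vertex graphs of maximum degree at most $\Delta$, where $n$ and $\Delta$ are known.
\begin{enumerate}
\item[(a)] For every $\eps\in[0,1/2]$ there is an $n_0=n_0(\Delta,\eps)$ such that, for all $n\ge n_0$, a $(2+\eps)$-approximation requires at least $\floor{c_0\tau(\Delta,\eps)}$ rounds. This holds even if the vertices have distinct identifiers from $\{1,\dots,n\}$.
\item[(b)] For every $n>\Delta$, a $2$-approximation in anonymous networks requires at least $\floor{c_0\tau(\Delta,1/n)}$ rounds.
\end{enumerate}
\end{theorem}

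We construct a bipartite graph with unequal sides in which every vertex looks like one of its neighbors. Two such neighbors give the same output, so both must join the cover. The algorithm then takes all the vertices, although the smaller side would suffice.

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Notation.} A \emph{$D$-graph} is a bipartite multigraph whose edges are properly colored with colors from $\{0,\dots,D-1\}$. If its sides are $A$ and $B$, its \emph{imbalance} is $\gamma=(|A|-|B|)/(|A|+|B|)$. We write $vc$ for the neighbor of $v$ along the edge of color $c$, if there is one, and extend this notation to words of colors. We write $u\equiv_tv$ if exactly the same words of length at most $t$ can be followed from $u$ and from $v$. A $D$-graph is \emph{$t$-symmetric} if every vertex $v$ has a neighbor $u\equiv_tv$.

\begin{lemma}\label{lem:delay}
Let $p>q\ge1$ be integers, and let $G$ be a $t$-symmetric $D$-graph with imbalance $\gamma$. There is a $(t+1)$-symmetric $\ceil{Dp/q}$-graph $G'$ with $(p+q)|V(G)|$ vertices and imbalance $\gamma\cdot\frac{p-q}{p+q}$.
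\end{lemma}
\begin{proof}
\emph{Making the graph regular.} Define a $D$-graph $K$ on $V(G)\times\{0,1\}$ by
\[
(v,b)c=\begin{cases}(vc,b)&\text{if $vc$ exists in $G$,}\\(v,1-b)&\text{otherwise.}\end{cases}
\]
We call $b$ the \emph{layer} of $(v,b)$. Every vertex of $K$ has an edge of every color. The sides of $K$ are $(A\times\{0\})\cup(B\times\{1\})$ and $(B\times\{0\})\cup(A\times\{1\})$. We claim that
\begin{equation}\label{eq:layer}
\text{if $u\equiv_tv$ and $|\omega|\le t$, then $(u,b)\omega$ and $(v,b)\omega$ lie in the same layer.}
\end{equation}
This follows by induction on $t$. Let $c$ be the first letter of $\omega$. Either both $uc$ and $vc$ exist, in which case both walks stay in their layer and $uc\equiv_{t-1}vc$. Or neither exists, in which case both walks change layer and continue from $u\equiv_{t-1}v$.

\emph{Giving the layers different sizes.} Call the integers $j\in\{0,\dots,Dp-1\}$ \emph{strands}, and let
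\[
c(j)=\floor{j/p},\qquad f_0(j)=j\bmod p,\qquad f_1(j)=j\bmod q.
\]
Consider the auxiliary bipartite multigraph in which strand $j$ joins the left vertex $f_0(j)$ to the right vertex $f_1(j)$. Its maximum degree is $D'=\ceil{Dp/q}$. By K\H{o}nig's edge coloring theorem, there is a coloring $\kappa$ of the strands with $D'$ colors that is injective on each fiber of $f_0$ and on each fiber of $f_1$.

To obtain $G'$, replace each vertex $x$ of $K$ by copies $(x,i)$, where $0\le i<p$ if $x$ is in layer $0$, and $0\le i<q$ if $x$ is in layer $1$. Consider an edge $xx'$ of $K$ of color $c$, with $x$ in layer $b$ and $x'$ in layer $b'$. For each strand $j$ with $c(j)=c$, join $(x,f_b(j))$ to $(x',f_{b'}(j))$ by an edge of color $\kappa(j)$.

If $x$ is in layer $b$, the edges at $(x,i)$ correspond bijectively to the strands in $f_b^{-1}(i)$. Hence $G'$ is a $D'$-graph. Moreover, the colors present at $(x,i)$, and the strands that they stand for, depend only on $b$ and $i$. The sides of $G'$ have sizes $p|A|+q|B|$ and $p|B|+q|A|$, which gives the stated size and imbalance.

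\emph{Symmetry.} Take a vertex $((v,b),i)$ of $G'$, and let $u=vc$ be a neighbor of $v$ in $G$ with $u\equiv_tv$. The strands with $c(j)=c$ are $p$ consecutive integers, so one of them has $f_b(j)=i$. Thus $((u,b),i)$ is adjacent to $((v,b),i)$.

Follow a word of length at most $t+1$ from both of these vertices. Suppose that after $l\le t$ letters the two walks are at $((u,b)\omega,i')$ and $((v,b)\omega,i')$, with the same word $\omega$ of length $l$ and the same index $i'$. This holds for $l=0$. By~\eqref{eq:layer} the layers agree. So the next letter can be followed by both walks or by neither, and in the first case it stands for the same strand $j$ in both. If $l<t$, then~\eqref{eq:layer} also applies to the word $\omega\,c(j)$. The new layers then agree, so do the new indices, and the supposition holds for $l+1$. This proves $((u,b),i)\equiv_{t+1}((v,b),i)$.
\end{proof}

A large ratio $p/q$ preserves the imbalance but increases the degree quickly. A ratio close to $1$ does the opposite. These choices give the two ranges of $\eps$ in the definition of $\tau$.

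\begin{lemma}\label{lem:hard}
Let $\eps\in(0,1/2]$ and suppose that $t=\floor{c_0\tau(\Delta,\eps)}\ge1$. There is a $t$-symmetric $D$-graph with $D\le\Delta/2$ and imbalance at least $\eps/2$. If $\eps<1/\Delta$, it has at most $4\eps^{-3c_0}$ vertices, and $D\le(3+\log\eps^{-1})\Delta^{1/4}$.
\end{lemma}
\begin{proof}
Let $L=\log\Delta$ and $z=\log\eps^{-1}$. Since $\tau(\Delta,\eps)\le\Delta$, we have $t\le c_0\Delta$ and $\Delta\ge2^{16}$. The star with three leaves is a $0$-symmetric $3$-graph with imbalance $1/2$. Apply Lemma~\ref{lem:delay} to it $t$ times with the same $p$ and $q$. The imbalance is at least $\eps/2$ provided that $t\log\frac{p+q}{p-q}\le z$.

Suppose first that $\eps\ge1/\Delta$. Let $s=L/z\ge1$, so that $t\le c_0L/\log(2s)$. Take $q=1$ and $p=\ceil{2s}+1\le(2s)^2$. Then
\[
t\log\frac{p+1}{p-1}\le t\log(1+1/s)\le\frac{2t}{s}\le z,\qquad D=3p^t\le3\Delta^{2c_0}\le\Delta/2.
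\]

Now suppose that $\eps<1/\Delta$. Let $s=z/L>1$, so that $t\le c_0z/\log(2s)$. Take $q=\ceil{s^2}$ and $p=q+1$. Then $p+q\le(2s)^3$, so $t\log(p+q)\le3c_0z$. This gives both the imbalance and the bound on the number $4(p+q)^t$ of vertices. Each step turns $d$ colors into at most $d(1+1/q)+1$ colors, so
\[
D\le(3+t)e^{t/q}.
\]
Since $t/q\le c_0z/s=c_0L$, we get $D\le(3+t)\Delta^{1/4}\le(3+z)\Delta^{1/4}$. If $t\le\sqrt\Delta$, then $D\le2\Delta^{3/4}\le\Delta/2$. Otherwise $z\ge t>\sqrt\Delta\ge L^2$, so $q\ge z^2/L^2\ge t$, and $D\le e(3+t)\le4ec_0\Delta\le\Delta/2$.
\end{proof}

These graphs suffice for anonymous networks. To handle identifiers we follow~\cite{GHS13}, and pass to a larger graph whose vertex order looks the same from almost every vertex. The next lemma is a version of their construction of homogeneous graphs. We include a short proof based on the classical Magnus embedding of the free group.

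\begin{lemma}\label{lem:group}
For all $D,t\ge1$ and $\zeta>0$, there are a finite group $\Gamma$, elements $g_0,\dots,g_{D-1}\in\Gamma$, and a linear order $<$ on the set $\Gamma$ with the following properties. Let $\mathcal W$ be the set of reduced words of length at most $t$ in the letters $g_c^{\pm1}$.
\begin{enumerate}
\item[(i)] The words of $\mathcal W$ represent distinct elements of $\Gamma$.
\item[(ii)] There is a linear order $\prec$ on $\mathcal W$ such that all but a $\zeta$-fraction of the elements $h\in\Gamma$ are \emph{good}, meaning that $h\omega<h\omega'$ whenever $\omega\prec\omega'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider integer polynomials in noncommuting variables $X_0,\dots,X_{D-1}$, with all monomials of degree above $2t$ set to zero. The polynomials with constant term $1$ form a group under multiplication. Let $g_c=1+X_c$. A nonempty reduced word of length at most $2t$ can be written as $g_{c_1}^{e_1}\cdots g_{c_j}^{e_j}$ with $j\le2t$, $c_i\ne c_{i+1}$ and $e_i\ne0$. Its coefficient at $X_{c_1}\cdots X_{c_j}$ is $e_1\cdots e_j\ne0$, so it is not the identity. Hence the words of $\mathcal W$ give distinct polynomials. List the monomials by nondecreasing degree, and let $\prec$ be the lexicographic order of the coefficient vectors.

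Obtain $\Gamma$ by reducing the coefficients modulo a large integer $Q$, and order it lexicographically using the representatives $0,\dots,Q-1$. Property (i) holds for large $Q$. Let $\omega\prec\omega'$, and let $Y$ be the first monomial at which they differ, say by $\delta>0$. For any $h$ with constant term $1$, the polynomial $(h-1)(\omega'-\omega)$ has only monomials of degree larger than that of $Y$. So $h\omega'$ and $h\omega$ agree before $Y$, and differ at $Y$ by $\delta$ modulo $Q$. Thus $h\omega<h\omega'$ unless the coefficient of $Y$ in $h\omega$ is at least $Q-\delta$. For a uniformly random $h\in\Gamma$ this coefficient is uniform, so the exception has probability $\delta/Q$. The numbers $\delta$ do not depend on $Q$, and a union bound over the pairs of words gives (ii) for large $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a).} We may assume that $\eps>0$, because $\tau(\Delta,\eps)=\Delta$ for all small enough $\eps$. We may also assume that $t=\floor{c_0\tau(\Delta,\eps)}\ge1$. Let $G$ be the $D$-graph of Lemma~\ref{lem:hard}, with imbalance $\gamma\ge\eps/2$. Since $2/(1-\gamma)>2+2\gamma\ge2+\eps$, we can fix $\zeta>0$ with
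\[
\frac{2(1-2\zeta)}{1-\gamma}>2+\eps.
\]
Take $\Gamma$ from Lemma~\ref{lem:group}. Define $\hat G$ on $V(G)\times\Gamma$ by drawing an arc with label $c$ from $(v,h)$ to $(vc,hg_c)$ whenever $vc$ exists. The underlying undirected graph is bipartite with imbalance $\gamma$, and has maximum degree at most $2D\le\Delta$. It is simple by Lemma~\ref{lem:group}(i). Each vertex numbers its ports according to a fixed order of the pairs (label, direction). Order the vertices by their second coordinate, breaking ties arbitrarily.

By the \emph{ball} of a vertex we mean the union of the paths of length at most $t$ that start at it. By Lemma~\ref{lem:group}(i), the ball of $(v,h)$ is a tree. Its vertices correspond to the words $\omega=g_{c_1}^{\pm1}\cdots g_{c_j}^{\pm1}\in\mathcal W$ for which $c_1\cdots c_j$ can be followed from $v$, and their second coordinates $h\omega$ are distinct.

For each $v$ fix a color $c_v$ with $vc_v\equiv_tv$. Call $(v,h)$ \emph{forced} if both $h$ and $hg_{c_v}$ are good. In that case, the balls of $(v,h)$ and of its neighbor $(vc_v,hg_{c_v})$ are isomorphic as rooted trees with labels, directions and vertex order. At least a $(1-2\zeta)$-fraction of the vertices are forced.

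Suppose that an algorithm runs in fewer than $t$ rounds. Let $\nu=|V(\hat G)|$. The input will be $\hat G$ together with $n-\nu$ isolated vertices. The output of a vertex of $\hat G$ is determined by its ball and the identifiers in it. We apply Ramsey's theorem as in~\cite{NS95}. For a vertex $x$ of $\hat G$ and a $\nu$-element set $X\subseteq\{1,\dots,n\}$, let $\phi_x(X)$ be the output of $x$ when the vertices of its ball receive, in order, the smallest elements of $X$. The map $X\mapsto(\phi_x(X))_x$ takes at most $2^\nu$ values. If $n$ is large enough in terms of $\nu$, there is a set $J$ of $2\nu$ identifiers on whose $\nu$-element subsets this map is constant.

Assign the smallest $\nu$ elements of $J$ to $\hat G$ in order, and all remaining identifiers to the isolated vertices. The identifiers in the ball of any $x$ are the smallest elements of some $\nu$-element subset of $J$, obtained by adding elements from the upper half of $J$. So $x$ outputs the constant value that $\phi_x$ takes on the subsets of $J$. Vertices with isomorphic ordered balls have the same function $\phi_x$. Hence every forced vertex has the same output as one of its neighbors, and must belong to the cover.

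The cover therefore has at least $(1-2\zeta)\nu$ vertices, whereas the smaller side of $\hat G$ is a cover with $(1-\gamma)\nu/2$ vertices. By the choice of $\zeta$, the ratio exceeds $2+\eps$.

\medskip
\emph{Part (b).} Let $\eps=1/n<1/\Delta$. Assume again that $t=\floor{c_0\tau(\Delta,\eps)}\ge1$, so that $n>\Delta\ge2^{16}$. Take $G$ from Lemma~\ref{lem:hard}, with sides $A$ and $B$. Define a $D$-graph on $V(G)\times\mathbb Z_D$ by joining $(v,i)$ to $(vc,i+c)$ with color $c$, whenever $v\in A$ and $vc$ exists. This graph is simple and $t$-symmetric, and it has the same positive imbalance as $G$. It has at most $4n^{3c_0}(3+\log n)n^{1/4}\le n$ vertices. Add isolated vertices until there are $n$, and let each vertex number its ports in increasing order of color.

If $u\equiv_{j+1}v$, then $u$ and $v$ are in the same state after $j$ rounds of any anonymous algorithm. For $j=0$ this holds because they have the same degree. For $j\ge1$, the neighbors $uc\equiv_jvc$ have the same state after $j-1$ rounds and use the same port for color $c$, so $u$ and $v$ receive the same messages. An algorithm that runs in fewer than $t$ rounds must therefore select every vertex that is not isolated. This is more than twice the size of the smaller side.
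\end{proof}

\end{document}
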